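# On the number of electrodes required for the convex reconstruction of corroded patches

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, how many electrodes the convex semidefinite reformulation of the planar inverse Robin transmission problem needs when the interface consists of intact and corroded parts with known coefficient values. The measurements follow the shunt model, and the electrodes are arbitrary disjoint arcs.

For $s$ corroded patches, $O(s)$ electrodes give uniqueness at every resolution, but no fixed number makes the convex problem exact at every resolution. On $n$ cells, the required number is of order $\sqrt{\log n}$ if the sizes and distances of the patches are bounded from below, and of order $n^{1-1/(2s)}$ in the worst case otherwise. For fixed patches and without any partition, the convex problem with $m$ electrodes has error $e^{-\Theta(m^2)}$.

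## 1. Introduction

We study the detection of corrosion on a known interior interface from electrode measurements on the outer boundary. Brojatsch and Harrach [4] reconstruct the corrosion coefficient on $n$ cells by minimizing its $\ell^1$-norm under a semidefinite constraint. They give a computable criterion under which this convex problem is exact for all coefficients between two a priori bounds. They also observe that it performs much better than their estimates predict, and they suggest the $\ell^1$-objective as the reason.

This raises a question. If the interface is intact except for a few corroded patches, does the required number of electrodes depend only on the number of patches, as compressed sensing would suggest? We show that this is true for uniqueness and false for the convex reformulation, and we find the exact order of the dependence on $n$. To our knowledge, the question has not been considered before.

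Uniqueness and Lipschitz stability for the Robin transmission problem were proved in [11], and reconstruction from $n$ specially designed measurements in [8]. The convex reformulation is due to Harrach [9]. It has been extended to the Calderón problem [10] and to inclusions in the complete electrode model [18]. The results in [4, 9, 10, 18] give sufficient conditions on a fixed partition, with no growth rate for the number of measurements. The criteria of [4] can only hold with more than $n/2$ electrodes, see Section 3.

Explicit counts are known for uniqueness and stability. For identifiable analytic models with $n$ parameters, $2n+1$ random measurements suffice [3], and polynomially many electrodes suffice for certain classes of conductivities [1]. These results do not address convex reconstruction. For radial conductivities, the experiments in [2] indicate that the convex approach needs more measurements than least squares. For the Robin problem, we prove that the gap between uniqueness and convex reconstruction is unbounded.

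There is no such gap in the corresponding linear problems. A union of $s$ arcs, or a positive measure with $s$ atoms, is recovered from $2s+1$ trigonometric moments by linear programming, without any separation condition [12, 6]. In our problem the potential has a logarithmically infinite slope at the edge of a patch, and this slope has the wrong sign for optimality. It must be compensated by the smooth part of the potential, which behaves like a polynomial whose degree is the number of electrodes.

Several tools are borrowed. Dual certificates built from Fejér kernels come from super-resolution [5], and the duality argument for quantitative Runge approximation follows [16]. Our treatment of the electrode end points rests on the classical Keldysh–Sedov theory of mixed boundary value problems [14]. We also use the Bernstein–Walsh method [15] and Courant's nodal domain argument.

## 2. Main results

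Let $\Omega\subset\mathbb R^2$ be a bounded, simply connected domain with smooth boundary. Let $\Gamma\subset\Omega$ be a regular real-analytic Jordan curve with interior $\Omega_1$, and let $\Omega_2:=\Omega\setminus\overline{\Omega_1}$. The conductivity $\sigma$ equals a constant $\sigma_i>0$ on $\Omega_i$. After rescaling, $\Gamma$ has length $2\pi$, and we identify it with $\mathbb R/2\pi\mathbb Z$ by arc length. We write $|x-x'|$ for the distance along $\Gamma$ and $\|\cdot\|_p$ for the norm of $L^p(\Gamma)$.

The electrodes $\mathcal E_1,\dots,\mathcal E_m\subset\partial\Omega$, $m\ge2$, are pairwise disjoint closed arcs of positive length. Their sizes and positions are arbitrary. Let $H^1_\square$ be the space of functions in $H^1(\Omega)$ that are constant on each electrode. Fix $0<a<b$ and put
$$\mathcal A_\infty:=\{\gamma\in L^\infty(\Gamma): a\le\gamma\le b\}.$$
In the shunt model [17, 4], the potential $u=u_\gamma^I\in H^1_\square$ for $\gamma\in\mathcal A_\infty$ and currents $I\in\mathbb R^m$ solves
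$$B_\gamma(u,v):=\int_\Omega\sigma\nabla u\cdot\nabla v+\int_\Gamma\gamma uv=\sum_{k=1}^m I_k\,v|_{\mathcal E_k}\qquad\text{for all }v\in H^1_\square. \tag{1}$$
The measurements form the symmetric matrix $\mathcal F(\gamma)$ with $\mathcal F(\gamma)I=(u^I_\gamma|_{\mathcal E_k})_k$.

For $n\ge2$ let $h:=2\pi/n$, and let $\mathcal A_n\subset\mathcal A_\infty$ consist of the functions that are constant on each cell $\Gamma_j:=(jh,(j+1)h)$. Given $\hat Y=\mathcal F(\hat\gamma)$, we consider for $n\le\infty$ the problem
$$\text{minimize }\int_\Gamma\gamma\quad\text{subject to}\quad\gamma\in\mathcal A_n,\ \ \mathcal F(\gamma)\preceq\hat Y, \tag{$P_n$}$$
where $\preceq$ is the Loewner order. For finite $n$ this is the convex problem of [4].

We say that $\hat\gamma$ *has $s$ patches* if
$$\hat\gamma=a+(b-a)\chi_D,$$
where $D$ is a union of $s\ge1$ disjoint open arcs with $2s$ distinct end points $x_1,\dots,x_{2s}$, the *edges*. The intact part is $K:=\Gamma\setminus D$. We call $\hat\gamma$ *$\ell$-separated* if all components of $D$ and $K$ have length at least $\ell$. The competitors in $(P_n)$ are not required to have this structure.

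Throughout, $c,C>0$ may change from line to line. They depend only on $\Omega,\Gamma,\sigma,a,b$, on $\ell$ in Theorem 2 and its proof, and on $s$ in Theorem 3 and its proof. In particular, they are independent of $m$, $n$ and the electrodes.

**Theorem 1.** *There is $C>0$ with the following property. If $\hat\gamma$ has $s$ patches and $m\ge Cs$, then $\hat\gamma$ is the only $\gamma\in\mathcal A_\infty$ with $\mathcal F(\gamma)=\hat Y$.*

Uniqueness is thus independent of the resolution. The next two theorems, our main results, show that the convex reformulation is not.

**Theorem 2.** *For every $\ell>0$ there are $c,C>0$ such that the following holds for every $\ell$-separated $\hat\gamma$.*

*(a) Let $\hat\gamma\in\mathcal A_n$ with $n<\infty$. If $m\ge C\sqrt{\log n}$, then $\hat\gamma$ is the unique minimizer of $(P_n)$. If $m\le c\sqrt{\log n}$, then $\hat\gamma$ is not a minimizer.*

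*(b) Problem $(P_\infty)$ has a minimizer, and every minimizer $\gamma^*$ fulfills*
$$e^{-Cm^2}\le\|\gamma^*-\hat\gamma\|_1\le Ce^{-cm^2}.$$

*(c) Let $\hat\gamma\in\mathcal A_n$ with $n\le\infty$, and let $Y^\delta$ be symmetric with $\|Y^\delta-\hat Y\|\le\delta$ in the spectral norm. Then $(P_n)$ with $Y^\delta+\delta\,\mathrm{Id}$ in place of $\hat Y$ has a minimizer, and every minimizer $\gamma^\delta$ fulfills*
$$\|\gamma^\delta-\hat\gamma\|_1\le Ce^{-cm^2}+C_{\mathcal E}\sqrt\delta .$$
*The constant $C_{\mathcal E}$ also depends on the electrodes, but not on $n$ or $\delta$.*

**Theorem 3.** *For every $s\ge1$ there are $c,C>0$ such that the following holds for all finite $n\ge2s$.*

*(a) If $m\ge Cn^{1-1/(2s)}$, then every $\hat\gamma\in\mathcal A_n$ with $s$ patches is the unique minimizer of its problem $(P_n)$.*

*(b) If $m\le cn^{1-1/(2s)}$, then some $\hat\gamma\in\mathcal A_n$ with $s$ patches, each a single cell, is not a minimizer of its problem $(P_n)$.*

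We start from the monotonicity and convexity relations, cf. [4, Lemma 1].

**Lemma 1.** *For $\gamma,\gamma_0\in\mathcal A_\infty$ and $I,I'\in\mathbb R^m$,*
$$I^T(\mathcal F(\gamma)-\mathcal F(\gamma_0))I'=-\int_\Gamma(\gamma-\gamma_0)\,u^I_\gamma u^{I'}_{\gamma_0}, \tag{2}$$
$$I^T(\mathcal F(\gamma)-\mathcal F(\gamma_0))I\ge-\int_\Gamma(\gamma-\gamma_0)(u^I_{\gamma_0})^2. \tag{3}$$
*The right side of (3) is the derivative of $I^T\mathcal FI$ at $\gamma_0$ in the direction $\gamma-\gamma_0$. The map $\mathcal F$ is convex. Problem $(P_n)$, with any symmetric matrix in place of $\hat Y$, has a minimizer if it is feasible.*

*Proof.* Testing (1) for each of the two potentials with the other one gives (2), and hence the derivative. Moreover,
$$I^T\mathcal F(\gamma)I=\max_{v\in H^1_\square}\Big(2\sum_kI_kv|_{\mathcal E_k}-B_\gamma(v,v)\Big).$$
This gives (3), convexity and weak-\* lower semicontinuity. Existence follows since $\mathcal A_n$ is weak-\* compact. ∎

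### 2.1. The potentials near the interface

For some $\rho\in(0,1)$, the arc length parametrization extends to a conformal map from the cylinder $\{x+iy: x\in\mathbb R/2\pi\mathbb Z,\ |y|<5\rho\}$ onto a neighbourhood of $\Gamma$ in $\Omega$. We use $(x,y)$ as coordinates, with $y>0$ in $\Omega_1$. For $0\le t\le4\rho$ let $\Omega^t:=\Omega_1\cup\{-t<y\le0\}$. With $\bar\sigma:=\sigma_1+\sigma_2$, define the *even part* of a function $v$ by
$$\tilde v(x,y):=\big(\sigma_1v(x,y)+\sigma_2v(x,-y)\big)/\bar\sigma,\qquad y\ge0 .$$

Let $t>0$, $\mu\in L^2(\Gamma)$ and $v\in H^1(\Omega^t)$, and suppose that $B_\gamma(v,w)=\int_\Gamma\mu w$ for all $w\in H^1_0(\Omega^t)$. The coordinates preserve the Dirichlet integral and the length on $\Gamma$. Testing with functions that are even in $y$ therefore shows that $X=\tilde v$ is a weak solution of
$$\Delta X=0\quad(0<y<t),\qquad-\bar\sigma\partial_yX+\gamma X=\mu\quad(y=0). \tag{4}$$
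If $\mu=0$, we call $v$ a *local solution* on $\Omega^t$.

Conversely, every $H^1$-solution $X$ of (4) with $\mu=0$ is the even part of exactly one local solution $W$. In $\Omega_1$, $W$ is the harmonic extension of $X(\cdot,0)$, and on the other side $\sigma_2W(x,-y)=\bar\sigma X(x,y)-\sigma_1W(x,y)$. By the maximum principle,
$$\sup_{\Omega^t}|W|\le C\sup_{0\le y<t}|\widetilde W|. \tag{5}$$

If $\gamma$ is a constant $\kappa\in\{a,b\}$, then (4) gives for the Fourier coefficients in $x$
$$X_k(y)=X_k(0)\,\omega_k(y)-\mu_k\frac{\sinh ky}{\bar\sigma k},\qquad\omega_k(y):=\cosh ky+\frac{\kappa\sinh ky}{\bar\sigma k}, \tag{6}$$
where $\sinh(ky)/k:=y$ for $k=0$. Note that $\frac12e^{|k|y}\le\omega_k(y)\le Ce^{|k|y}$. For general $\gamma$, formula (6) holds with $\mu+(\kappa-\gamma)X$ in place of $\mu$. It shows that $X(\cdot,0)\in H^1(\Gamma)$, so solutions of (4) are continuous up to $y=0$.

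Let $G_\kappa\mu$ be the trace on $\Gamma$ of the solution $v\in H^1_\square$ of $B_\kappa(v,w)=\int_\Gamma\mu w$ for all $w\in H^1_\square$. Put
$$L(x):=-\log|2\sin(x/2)|,\qquad L*\mu:=\int_\Gamma L(\cdot-t)\mu(t)\,dt,\qquad\beta:=\frac1{\pi\bar\sigma}.$$

**Lemma 2.** *Let $\kappa\in\{a,b\}$ and $\gamma\in\mathcal A_\infty$.*

*(a) $G_\kappa\mu=\beta L*\mu+R_\kappa\mu$ with $\|R_\kappa\mu\|_{C^1}\le C\|\mu\|_2$. In particular, $\|G_\kappa\mu\|_\infty\le C\|\mu\|_2$.*

*(b) Let $\|\mu\|_\infty\le1$ and $g=G_\kappa\mu$. Then*
$$|g(x)-g(x')|\le C|x-x'|\log\frac{4\pi}{|x-x'|}.$$
*If $\mu$ is supported in an arc $J$, the oscillation of $g$ on $J$ is at most $C|J|$. For every $N\ge1$ there is a trigonometric polynomial $g_N$ of degree at most $N$ with $\|g-g_N\|_\infty\le C/N$.*

*(c) On $\Gamma$ we have $u^I_\gamma=u^I_\kappa+G_\kappa((\kappa-\gamma)u^I_\gamma)$. If $e\in L^2(\Gamma)$ fulfills $e=f+G_\kappa((\kappa-\gamma)e)$, then $\|e\|_\infty\le C\|f\|_\infty$.*

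*Proof.* (a) The form $B_\kappa$ is coercive on all of $H^1(\Omega)$, so $\|v\|_{H^1}\le C\|\mu\|_2$ independently of the electrodes. By (6) with $y=\rho$, for $k\neq0$,
$$(G_\kappa\mu)_k=\frac{\mu_k}{\bar\sigma k\coth k\rho+\kappa}+\frac{\tilde v_k(\rho)}{\omega_k(\rho)}=\frac{\mu_k}{\bar\sigma|k|}+O\Big(\frac{|\mu_k|}{k^2}+e^{-\rho|k|}\|\mu\|_2\Big).$$
The first term on the right is $(\beta L*\mu)_k$. The Cauchy–Schwarz inequality gives $\sum_k(1+|k|)|(R_\kappa\mu)_k|\le C\|\mu\|_2$.

(b) For $|t|\le\pi$ we have $L(t)=-\log|t|+O(t^2)$, $|L'(t)|\le1/|t|$ and $|L''(t)|\le C/t^2$. The first relation and scaling give, for every arc $J$,
$$\int_J|L(x-t)-L(x'-t)|\,dt\le C|J|\qquad(x,x'\in J). \tag{7}$$
Using (7) near the singularity and the derivative bounds elsewhere, we get
$$\|L(\cdot+t)-L\|_1\le C|t|\log\frac{4\pi}{|t|},\qquad\|L(\cdot+t)-2L+L(\cdot-t)\|_1\le C|t|.$$
The claims follow from (a) and Jackson's theorem [7, Chapter 7]. That theorem provides $g_N$ with $\|g-g_N\|_\infty\le C\sup_{|t|\le1/N}\|g(\cdot+t)-2g+g(\cdot-t)\|_\infty$.

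(c) The identity follows from (1). The function $e-f$ is the trace of some $v\in H^1_\square$ with $B_\gamma(v,w)=\int_\Gamma(\kappa-\gamma)fw$ for all $w\in H^1_\square$. Hence $\|e\|_2\le C\|f\|_2$, and (a) gives the claim. ∎

### 2.2. Comparing electrode potentials with polynomials

Map $\Omega_2$ conformally onto an annulus $\{r<|z|<1\}$ so that $\partial\Omega$ goes to the unit circle. The map is smooth up to the boundary. Let $z_1,\dots,z_{2m}$ be the images of the electrode end points. Let $A^t$ be the domain formed by the image of $\Omega\setminus\overline{\Omega^t}$, the unit circle, and the reflection of that image in the circle.

Suppose that $v\in H^1_\square$ is harmonic in $\Omega\setminus\overline{\Omega^t}$ and has zero normal derivative between the electrodes. Then $z\partial_zv$ is real on the electrodes and imaginary between them. By Schwarz reflection, its square extends holomorphically to $A^t\setminus\{z_1,\dots,z_{2m}\}$. The square is area integrable near each $z_k$ because $v\in H^1$. Hence
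$$(z\partial_zv)^2\ \text{ is meromorphic in }A^t,\text{ with at most simple poles at the }z_k. \tag{8}$$

**Lemma 3.** *Let $\gamma\in\mathcal A_\infty$, and let $W$ be a bounded local solution on $\Omega^{4\rho}$. There is $I\in\mathbb R^m$, depending linearly on $W$, with*
$$\|u^I_\gamma-W\|_{L^2(\Omega^{3\rho})}\le Ce^{-cm}\sup|W|.$$

*Proof.* Let $u^I_\gamma$ be the orthogonal projection of $W$ onto the electrode potentials in $L^2(\Omega^{3\rho})$, and let $\varphi:=W-u^I_\gamma$, with norm $\|\varphi\|$ in that space. Let $v\in H^1_\square$ solve
$$B_\gamma(v,w)=\int_{\Omega^{3\rho}}\varphi w\qquad\text{for all }w\in H^1_\square .$$
Then $\|v\|_{H^1}\le C\|\varphi\|$. Taking electrode potentials for $w$ shows that $v$ vanishes on every electrode. Taking $w$ supported near $\partial\Omega$ shows that (8) applies with $t=3\rho$, and that the net current of $v$ through each electrode is zero.

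The total flux is therefore zero, so $v=\operatorname{Re}f$ outside $\overline{\Omega^{3\rho}}$ with a single-valued holomorphic $f$. By (8), $f'=O(|z-z_k|^{-1/2})$, so $f$ is continuous up to the unit circle. The function $\operatorname{Im}f$ is constant between neighbouring electrodes. Its increment along an electrode is a multiple of the net current, hence zero. We may thus normalize $\operatorname{Im}f=0$ on all arcs between the electrodes. Then $f^2$ is real on the circle, extends holomorphically to $A^{3\rho}$, and vanishes at all $2m$ points $z_k$.

Fix $3\rho<t_1<t_2<t_3<4\rho$. By interior estimates there is $\alpha\in\mathbb R$ with $|f-i\alpha|\le M:=C\|\varphi\|$ on $\{y=-t_1\}$. If $|\alpha|>2M$, then $\operatorname{Re}f^2<0$ on $\partial A^{t_1}$ and hence in $A^{t_1}$, contradicting $f(z_1)=0$. Thus $|f^2|\le9M^2$ on $\partial A^{t_1}$. With the Green function $\mathcal G$ of $A^{t_1}$, the maximum principle gives
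$$|f^2(z)|\le9M^2\exp\Big(-\sum_{k=1}^{2m}\mathcal G(z,z_k)\Big).$$
Since $\mathcal G\ge c$ on compact subsets of $A^{t_1}\times A^{t_1}$, we obtain $|v|+|\nabla v|\le Ce^{-cm}\|\varphi\|$ for $-t_3\le y\le-t_2$.

Take a smooth cutoff $\chi$ that is $1$ on $\Omega^{t_2}$ and $0$ outside $\Omega^{t_3}$. Since $B_\gamma(W,\chi v)=0$,
$$\|\varphi\|^2=B_\gamma(v,\chi W)-B_\gamma(W,\chi v)=\sigma_2\int_\Omega\nabla\chi\cdot(W\nabla v-v\nabla W)\le Ce^{-cm}\|\varphi\|\sup|W|.\qquad∎$$

**Corollary 1.** *Let $\kappa\in\{a,b\}$. For every real trigonometric polynomial $p$ of degree at most $N$ there is $I\in\mathbb R^m$ with*
$$\|u^I_\kappa-p\|_{C^1(\Gamma)}\le Ce^{CN-cm}\|p\|_\infty.$$

*Proof.* Apply Lemma 3 to the local solution $W$ with even part $\sum_kp_k\omega_k(y)e^{ikx}$. By (5), $\sup|W|\le Ce^{CN}\|p\|_\infty$. Interior estimates bound $u^I_\kappa-W$ by $Ce^{CN-cm}\|p\|_\infty$ on $\{y=\pm\rho\}$. By (6), its $k$-th Fourier coefficient on $\Gamma$ obeys this bound with an additional factor $2e^{-\rho|k|}$. ∎

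In the other direction, the potentials obey the inequalities of Bernstein and Markov for degree $m$.

**Lemma 4.** *Let $\kappa\in\{a,b\}$ and $q:=u^I_\kappa|_\Gamma$. Then $q$ is real-analytic, and $q\equiv0$ only if $I=0$. Moreover:*

*(a) $\|q^{(j)}\|_\infty\le C_jm^j\|q\|_\infty$ for all $j\ge1$.*

*(b) If $J$ is a closed arc of length $\ell\le\pi$ and $\operatorname{dist}(x,J)\le\rho m^{-2}$, then, with $C$ depending on $\ell$,*
$$|q(x)|+m^{-2}|q'(x)|\le C\max_J|q|.$$

*Proof.* Write $u=u^I_\kappa$. By (6), $q_k=\tilde u_k(y)/\omega_k(y)$, so $q$ extends holomorphically to $|y|<4\rho$. If $q\equiv0$, then $u=0$ by (5), (6) and unique continuation, so $I=0$.

Let $M(t)$ be the maximum modulus of the extension on $|y|\le t$. Then $|q_k|\le M(\rho)e^{-\rho|k|}$, and (5), (6) give $|u|\le CM(\rho)$ on $\Omega^{\rho/2}$. Choose $r<r_1<r_2<1$ such that $\{r<|z|\le r_1\}$ corresponds to a subset of $\Omega^{\rho/2}$, and $\Omega^{3\rho}\cap\Omega_2$ is mapped into $\{|z|\le r_2\}$.

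The function in (8), with $t=0$ and $v=u$, is bounded by $CM(\rho)^2$ on $|z|=r_1$ and on $|z|=1/r_1$. The maximum principle for its product with $\prod_k(z-z_k)$ yields
$$|z\partial_zu|^2\le CM(\rho)^2\Big(\frac2{r_1(1-r_2)}\Big)^{2m}\qquad(r_1\le|z|\le r_2).$$
Radial integration gives $|u|\le e^{Cm}M(\rho)$ on $\Omega^{3\rho}$. By (6) with $y=3\rho$,
$$M(2\rho)\le e^{Cm}M(\rho). \tag{9}$$

Let $J$ be the given arc or all of $\Gamma$. Let $H$ be the harmonic function on $\{|y|<2\rho\}\setminus J$ with boundary values $0$ on $J$ and $1$ on $|y|=2\rho$. The maximum principle for $\log|q|$ gives
$$|q|\le(\max_J|q|)^{1-H}M(2\rho)^H.$$
Since $H\le1-c$ on $|y|\le\rho$, this and (9) imply $M(2\rho)\le e^{Cm}\max_J|q|$. Consequently $|q|\le e^{CmH}\max_J|q|$.

For $J=\Gamma$ we have $H=|y|/(2\rho)$, and Cauchy's estimate on discs of radius $\rho/m$ gives (a). For an arc, comparison with the Green function of the complement of a segment gives $H\le C\operatorname{dist}(\cdot,J)^{1/2}$. Discs of radius $\rho/m^2$ then give (b). ∎

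We also use the pointwise estimates of Lemmas 2 and 4 for vectors of functions, with the Euclidean norm. They hold with the same constants, as one sees by taking inner products with unit vectors.

### 2.3. A criterion for exactness of the convex problem

Let $\hat\gamma$ have $s$ patches and put $\varepsilon:=\chi_D-\chi_K$.

**Lemma 5.** *(a) Let $\gamma\in\mathcal A_\infty$ fulfill $\int_\Gamma\gamma\le\int_\Gamma\hat\gamma$ and $\mathcal F(\gamma)\preceq\hat Y+2\delta\,\mathrm{Id}$. Then, for all $I\in\mathbb R^m$ and $\theta\in\mathbb R$,*
$$\int_\Gamma|\gamma-\hat\gamma|\;\varepsilon\,\big((u^I_{\hat\gamma})^2-\theta^2\big)\le2\delta|I|^2 .$$

*(b) If $\gamma^*$ minimizes $(P_n)$, $n\le\infty$, then there is a vector $\mathbf u=(u^{I_1}_{\gamma^*},\dots,u^{I_m}_{\gamma^*})$ with*
$$\int_\Gamma(\gamma-\gamma^*)(1-|\mathbf u|^2)\ge0\qquad\text{for all }\gamma\in\mathcal A_n. \tag{10}$$
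*In particular, if $n<\infty$ and $\gamma^*=\hat\gamma$, the mean of $|\mathbf u|^2$ is at least $1$ on each cell in $D$ and at most $1$ on each cell in $K$.*

*Proof.* (a) Use (3), the inequality $\theta^2\int_\Gamma(\gamma-\hat\gamma)\le0$, and $\gamma-\hat\gamma=-\varepsilon|\gamma-\hat\gamma|$.

(b) By (3) and Lemma 4,
$$I^T(\hat Y-\mathcal F(b))I\ge(b-a)\int_K(u_b^I)^2>0\qquad(I\ne0).$$
So the constant $b$ is strictly feasible. By the Lagrange multiplier theorem for convex problems [13, Section 8.3], there is a matrix $Z\succeq0$ such that $\gamma^*$ minimizes $\int_\Gamma\gamma+\operatorname{tr}(Z\mathcal F(\gamma))$ over $\mathcal A_n$. Write $Z=\sum_kI_kI_k^T$ and differentiate in the direction $\gamma-\gamma^*$. ∎

### 2.4. Uniqueness at every resolution

**Lemma 6.** *Let $\gamma\in\mathcal A_\infty$, $k\ge0$ and $m\ge C(k+1)$. There is a subspace of $\mathbb R^m$ of dimension $2k+1$ such that, for each nonzero $I$ in it, $\tilde u^I_\gamma(\cdot,2\rho)$ has at most $2k$ zeros, counted with multiplicity.*

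*Proof.* Let $p\ne0$ be a real trigonometric polynomial of degree at most $k$. Let $X$ solve (4) on $0<y<2\rho$ with $\mu=0$ and $X(\cdot,2\rho)=p$. The maximum principle gives $|X|\le\|p\|_\infty$. Odd reflection of $X-\sum_jp_je^{ijx}\cosh j(y-2\rho)$ extends $X$ to $0<y<4\rho$, with $|X|\le Ce^{Ck}\|p\|_\infty$.

By (5), Lemma 3 and interior estimates, there is $I$, linear in $p$, with
$$|\tilde u^I_\gamma-X|\le Ce^{Ck-cm}\|p\|_\infty\qquad\text{for }|y-2\rho|\le\rho/2.$$
The difference is harmonic, so its $j$-th Fourier coefficient on $y=2\rho$ gains a factor $2e^{-\rho|j|/2}$. Hence $\tilde u^I_\gamma(\cdot,2\rho)-p$, as a function of $\zeta=e^{ix}$, extends holomorphically to $e^{-\rho/4}\le|\zeta|\le e^{\rho/4}$ with a bound of the same form.

Write $\zeta^kp=\alpha\prod_j(\zeta-\alpha_j)$ with at most $2k$ factors. Then $\|p\|_\infty\le|\alpha|\prod_j(1+|\alpha_j|)$. The mean of
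$$\log\frac{|t-|\alpha_j||}{1+|\alpha_j|}$$
over $1<t<e^{\rho/4}$ is at least $-C$, uniformly in $\alpha_j$. So for some such $t$ we have $|p|\ge e^{-Ck}\|p\|_\infty$ on $|\zeta|=t$. Since $p$ is real, the same holds on $|\zeta|=1/t$.

For $m\ge C(k+1)$, Rouché's theorem shows that $\tilde u^I_\gamma(\cdot,2\rho)$ has at most $2k$ zeros between these circles. In particular $I\neq0$, so $p\mapsto I$ is injective. ∎

*Proof of Theorem 1.* Let $\mathcal F(\gamma)=\hat Y$. Lemma 6 with $k=0$ gives $I$ with $\tilde u^I_\gamma(\cdot,2\rho)>0$. Comparison with a small multiple of the subsolution $\bar\sigma+by$ of (4) shows that $u^I_\gamma>0$ on $\Gamma$. Thus $\mu:=(\gamma-\hat\gamma)u^I_\gamma$ is nonnegative on $K$ and nonpositive on $D$. By (2), it is orthogonal to all $u^{I'}_{\hat\gamma}$. Assume that $\mu\ne0$.

Let $V$ solve (4) on $0<y<2\rho$ with coefficient $\hat\gamma$, source $\mu$ and $V(\cdot,2\rho)=0$. The analytic function $\varphi:=\partial_yV(\cdot,2\rho)$ is not identically zero, by unique continuation. Green's formula gives
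$$\bar\sigma\int\varphi\;\tilde u^{I'}_{\hat\gamma}(\cdot,2\rho)\,dx=-\int_\Gamma\mu\,u^{I'}_{\hat\gamma}=0\qquad\text{for all }I'.$$
Suppose that $\varphi$ has $2k\le2s$ sign changes. The subspace in Lemma 6 contains some $I'\ne0$ for which $\tilde u^{I'}_{\hat\gamma}(\cdot,2\rho)$ vanishes at these points. These zeros are simple and there are no others. The integrand then has one sign, which is impossible.

Hence there are $2s+2$ points on the circle $y=2\rho$ just below which $V$ has alternating signs. Let $U$ be a component of $\{V\ne0\}$ in $\{0\le y<2\rho\}$. Testing (4) with $V\chi_U$ gives $\int_{U\cap\Gamma}\mu V>0$. So $U$ meets the interior of $K$ if $V>0$ on $U$, and it meets $D$ if $V<0$ on $U$. Each of the $2s+2$ points is therefore joined to such a point of $\Gamma$ by a simple path through the open cylinder on which $V$ keeps its sign.

Paths of opposite sign are disjoint. If two paths of equal sign met, they would cut off one of the two arcs between their upper end points from $\Gamma$. This is impossible, since a path of the opposite sign starts on each of these arcs. So all paths are disjoint, and their lower end points have the same cyclic order as the upper ones. They lie alternately in $D$ and $K$, which requires $s+1$ patches. This contradiction shows $\mu=0$, that is, $\gamma=\hat\gamma$. ∎

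### 2.5. The required number of electrodes for separated patches

Let $\hat\gamma$ be $\ell$-separated, so that $s\le\pi/\ell$. Let $d(x)$ be the distance from $x$ to the nearest edge. We first construct a potential whose smooth part has slope of order $m^2$ at the edges.

**Lemma 7.** *There is $I\in\mathbb R^m$ with $|I|\le C_{\mathcal E}$ such that $u=u^I_{\hat\gamma}$ fulfills*
$$\varepsilon\,(u^2-1)\ge c\,d-Ce^{-cm^2}\qquad\text{on }\Gamma.$$

*Proof.* We may assume that $m$ is large, since otherwise $I=0$ works. Let
$$\tau(x):=\pm\prod_{i=1}^{2s}\sin\frac{x-x_i}2,$$
with the sign chosen so that $\varepsilon\tau\ge0$. This is a trigonometric polynomial of degree $s$ with $c\,d\le|\tau|\le1$. For $N\ge2$, define with the Chebyshev polynomials $T_j$
$$P(t):=N^{-2}\sum_{|j|<N}(N-|j|)\,T_{|j|}(1+2t).$$
Then $P(0)=1$ and $|P|\le6^N$ on $[-1,1]$. For $t\ge0$, the inequality $T_j(1+2t)\ge1+2j^2t$ gives $P(t)\ge1+(N^2-1)t/3$.

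For $t=-\sin^2(\vartheta/2)$ with $0<\vartheta\le\pi$, Fejér's formula reads
$$P(t)=\frac{\sin^2(N\vartheta/2)}{N^2\sin^2(\vartheta/2)}.$$
This is at most $1/2$ if $N\vartheta\ge\pi$. If $N\vartheta\le\pi$, then $1-\cos j\vartheta\ge2j^2\vartheta^2/\pi^2$ for $|j|<N$ gives $1-P(t)\ge cN^2|t|$. Altogether,
$$\varepsilon(P(\tau)-1)\ge c\min(1,N^2d)\ \text{ on }\Gamma,\qquad0\le P(\tau)\le C\min\Big(1,\frac1{N^2d}\Big)\ \text{ on }K. \tag{11}$$

Let $l_0:=1$, and for $1\le i\le2s$ let
$$l_i(x):=\prod_{j\ne i}\frac{\sin^2((x-x_j)/2)}{\sin^2((x_i-x_j)/2)}.$$
The polynomials $p_i:=l_iP(\tau)$ have degree at most $2sN$ and are bounded by $C6^N$. Take $N=\lfloor c_0m\rfloor$ with $c_0>0$ small. Corollary 1 then gives currents $I_i$ with $\|u_b^{I_i}-p_i\|_{C^1}\le C/N$. Since $I\mapsto u^I_b|_\Gamma$ is injective, $|I_i|\le C_{\mathcal E}$.

By Lemma 2(c), the error $e_i:=u^{I_i}_{\hat\gamma}-p_i$ solves
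$$e_i=(u_b^{I_i}-p_i)+(b-a)G_b(\chi_Kp_i)+G_b((b-\hat\gamma)e_i).$$
Because we compare with the constant $b$, the exponentially large values of $p_i$ on $D$ do not enter the source terms. By (11), $\|\chi_Kp_i\|_\infty\le C$ and $\|\chi_Kp_i\|_2\le C/N$. Lemma 2 therefore gives
$$\|e_i\|_\infty\le C/N,\qquad|e_i(x)-e_i(x')|\le C|x-x'|\log\frac{4\pi}{|x-x'|}.$$

We have $u^{I_0}_{\hat\gamma}(x_j)=1+O(1/N)$, and $u^{I_i}_{\hat\gamma}(x_j)=\delta_{ij}+O(1/N)$ for $i\ge1$. So there are $\alpha_1,\dots,\alpha_{2s}=O(1/N)$ such that the potential $u$ for $I:=I_0+\sum_i\alpha_iI_i$ equals $1$ at every edge. With $l:=1+\sum_i\alpha_il_i\ge\frac12$ and $e:=e_0+\sum_i\alpha_ie_i$,
$$u-1=l\,(P(\tau)-1)+(l-1+e).$$
The last bracket vanishes at the edges. Hence
$$\varepsilon(u-1)\ge c_1\min(1,N^2d)-C_1\min\Big(\frac1N,\ d\log\frac{4\pi}d\Big).$$

If $N^2d\ge1$, the right side is at least $c_1/2$ for large $N$. Otherwise we use the elementary inequality $d\log(4\pi/d)\le\lambda d+4\pi e^{-\lambda}$ with $\lambda=c_1N^2/(2C_1)$. In both cases,
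$$\varepsilon(u-1)\ge c\,d-Ce^{-cm^2}.$$
Finally, $u+1\ge\frac12$ everywhere, and the last inequality gives $u+1\le C$ wherever $\varepsilon(u-1)<0$. Multiplying by $u+1$ proves the claim. ∎

The next lemma shows that the exponent $m^2$ cannot be improved.

**Lemma 8.** *Let $\gamma^*$ minimize $(P_n)$, and let $\eta>0$. Assume that either*

*(i) $n<\infty$, $\gamma^*=\hat\gamma$ and $\eta=2h$, or*

*(ii) $n=\infty$ and $(b-a)\eta>\|\gamma^*-\hat\gamma\|_1$.*

*Then $\eta\ge e^{-Cm^2}$.*

*Proof.* We may assume that $\eta m^2$ is smaller than any fixed constant needed below, since otherwise the claim holds. Take $\mathbf u$ from Lemma 5(b). In case (ii), inequality (10) gives $|\mathbf u|\le1$ a.e. on $\{\gamma^*<b\}$ and $|\mathbf u|\ge1$ a.e. on $\{\gamma^*>a\}$. In both cases it follows that:

- every arc of length $\eta$ in $K$ contains a point with $|\mathbf u|\le1$;
- every arc of length $\eta$ in $D$ contains a point with $|\mathbf u|\ge1$;
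- $\boldsymbol\mu:=(b-\gamma^*)\mathbf u$ fulfills $\|\boldsymbol\mu\|_2\le C$.

By Lemma 2, $\mathbf u=\mathbf q+G_b\boldsymbol\mu$, where $\mathbf q$ is a vector of potentials for the constant $b$, and $|\mathbf u-\mathbf q|\le C$. On any arc $J\subset K$ of length $\ell$, Lemma 4(b) gives
$$\max_J|\mathbf q|\le C+C\eta m^2\max_J|\mathbf q|.$$
So $|\mathbf q|$ and $|\mathbf u|$ are at most $C$ on $K$, and $\|\boldsymbol\mu\|_\infty\le C$ in both cases.

Place an edge at $0$ with $[-\ell,0]\subset K$ and $(0,\ell)\subset D$. By Lemma 4(b), $|\mathbf q|\le C$ and $|\mathbf q'|\le Cm^2$ for $|x|\le\rho m^{-2}$. Together with Lemma 2(b), this shows that for $\lambda=c_2m^{-2}$, with $c_2$ small, $\mathbf u$ is bounded by $C$ and has oscillation at most $\frac12$ on $[-\lambda,\lambda]$. We may assume $8\eta\le\lambda\le\min(\ell,1)$.

Choose $x_-\in[-2\eta,-\eta]$ with $|\mathbf u(x_-)|\le1$ and $x_+\in[\eta,2\eta]$ with $|\mathbf u(x_+)|\ge1$. Let $u$ and $\mu$ be the components of $\mathbf u$ and $\boldsymbol\mu$ in the direction of $\mathbf u(x_+)$. Then $u(x_+)\ge1\ge u(x_-)$, and $u\ge\frac12$ on $[-\lambda,\lambda]$. With $k(x):=L(x_+-x)-L(x_--x)$, Lemma 2(a) gives
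$$0\le u(x_+)-u(x_-)\le Cm^2\eta+\beta\int_{-\pi}^\pi k\mu\,dx. \tag{12}$$
Since $L'(t)=-\frac12\cot(t/2)$,
$$|k(x)|\le\frac{C\eta}{|x|}\quad(4\eta\le|x|\le\pi),\qquad k(x)\le-\frac{c\eta}{|x|}\quad(-\lambda\le x\le-4\eta).$$

The region $|x|\le4\eta$ contributes at most $C\eta$ to the integral, by (7). The region $|x|\ge\lambda$ contributes at most $C\eta\log(\pi/\lambda)\le Cm^2\eta$. In between, write
$$\mu=(b-a)\chi_Ku+(\hat\gamma-\gamma^*)u.$$
The first term contributes at most $-c\eta\log(\lambda/4\eta)$, and the second at most $C\|\hat\gamma-\gamma^*\|_1\le C\eta$. So (12) implies $\log(\lambda/4\eta)\le Cm^2$, which proves the claim. ∎

*Proof of Theorem 2.* Minimizers exist by Lemma 1, since $\hat\gamma$ is feasible in each of the problems. Lemma 8 gives the second claim of (a) and the lower bound in (b).

Let $\gamma$ be a minimizer as in (c), where $\delta=0$ is allowed, and put $E:=\|\gamma-\hat\gamma\|_1$. Lemmas 5(a) and 7 give
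$$c\int_\Gamma|\gamma-\hat\gamma|\,d\le Ce^{-cm^2}E+2\delta|I|^2. \tag{13}$$
The set $\{d<t\}$ has measure at most $4st$. Taking $t=E/(8s(b-a))$ shows that the integral in (13) is at least $tE/2\ge cE^2$. This proves (c) and the upper bound in (b).

If $n<\infty$, the mean of $d$ on each cell is at least $h/4$, so the integral is at least $hE/4$. For $\delta=0$ and $m\ge C\sqrt{\log n}$, inequality (13) forces $E=0$. This completes (a). ∎

### 2.6. The required number of electrodes for arbitrary patches

*Proof of Theorem 3(a).* Choose an odd $N$ with $c_0m/2\le N\le c_0m$. Here $c_0$ is so small that the error in Corollary 1 is at most $C\|p\|_\infty/N$ for all degrees up to $2sN$. Put
$$\Lambda:=N\min(1,Nh)^{2s-1}=\min(N,\,N^{2s}h^{2s-1}).$$
By enlarging the constant in the hypothesis we can make $\Lambda$, and hence $N$, as large as we wish.

Define the odd, increasing polynomial
$$\Psi(t):=\int_0^t\frac{T_N(z)^2}{z^2}\,dz\Big/\int_0^1\frac{T_N(z)^2}{z^2}\,dz.$$
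Since $|T_N(\sin\vartheta)|=|\sin N\vartheta|$, the integrand is at most $\min(N^2,z^{-2})$ on $[0,1]$ and at least $4N^2/\pi^2$ on $[0,1/N]$. Thus $c\min(1,Nt)\le\Psi(t)\le1$ on $[0,1]$. With the appropriate sign,
$$p(x):=\pm\frac12\prod_{i=1}^{2s}\Psi\Big(\sin\frac{x-x_i}2\Big)$$
is a trigonometric polynomial of degree at most $2sN$ with
$$\tfrac12\ge|p|=\varepsilon p\ge c\prod_i\min(1,N|x-x_i|).$$

Let $\Delta\ge h$ be the largest distance between two edges. Put $d^*(x):=\max_i|x-x_i|\ge\Delta/2$ and $w:=\min(1/N,d^*)$. On the middle half of a cell, all edges are at distance at least $h/4$, so $|p|\ge c\Lambda w$ there. As $w$ varies by at most a factor $3$ on a cell,
$$\int_{\Gamma_j}|p|\ge c\Lambda\int_{\Gamma_j}w\qquad\text{for all }j. \tag{14}$$
We claim that there are $u=u^I_{\hat\gamma}$ and $\theta\in[\frac34,\frac54]$ with
$$|u-\theta-p|\le Cw+CN^{-1/2}|p|. \tag{15}$$

Suppose first that $\Delta\ge1/N$, so that $w\ge1/(2N)$. Let $g:=G_a((\hat\gamma-a)(1+p))$, and take $g_N$ from Lemma 2(b). By Corollary 1 there is $I$ with $\|u_a^I-1-p-g_N\|_\infty\le C/N$. The function $e:=u^I_{\hat\gamma}-1-p$ solves
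$$e=(u^I_a-1-p-g)+G_a((a-\hat\gamma)e).$$
So $\|e\|_\infty\le C/N$ by Lemma 2(c), and (15) holds with $\theta=1$.

Suppose now that $\Delta<1/N$. Then all edges lie in an arc of length $\Delta$, outside which $\hat\gamma$ equals a constant $\kappa\in\{a,b\}$. Choose $I$ with $\|u^I_\kappa-1-p\|_{C^1}\le C/N$. By Lemma 2(c), $u=u^I_{\hat\gamma}$ is bounded by $C$ on $\Gamma$, and
$$e:=u-1-p=(u^I_\kappa-1-p)+G_\kappa((\kappa-\hat\gamma)u).$$
Lemma 2(a) gives $\|e\|_\infty\le CN^{-1/2}$. Lemma 2(b), on the shortest arc containing the above arc and $x$, gives $|e(x)-e(x_1)|\le Cd^*(x)$. Put $\theta:=1+e(x_1)$. Where $d^*\le2/N$, the second bound proves (15). Elsewhere all edges are at distance at least $1/N$, so $|p|\ge c$, and the first bound proves (15).

Since $2\theta+p\ge1$, estimate (15) implies, for large $N$,
$$\varepsilon(u^2-\theta^2)\ge|p|(2\theta+p)-C|u-\theta-p|\ge\tfrac12|p|-Cw.$$
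By (14), this function has positive integral over every cell if $\Lambda$ is large. Lemma 5(a) with $\delta=0$ then shows that every minimizer of $(P_n)$ equals $\hat\gamma$. ∎

*Proof of Theorem 3(b).* We first choose the patches. For an integer $Q\ge2$ let
$$D:=\bigcup_{k=0}^{s-1}\Gamma_{kQ},\qquad\mathcal N:=\{-1\}\cup\{kQ,\,kQ+1:0\le k<s\},$$
and define
$$\mathcal Tf:=\sum_{j\in\mathcal N}\frac{w_j}h\int_{\Gamma_j}f,\qquad w_j:=\prod_{l\in\mathcal N\setminus\{j\}}\frac1{j-l}.$$
The weights are negative on the corroded cells and positive on the others. The functional $\mathcal T$ is an average of divided differences of order $2s$, so
$$\mathcal T1=0,\qquad|\mathcal Tf|\le h^{2s}\|f^{(2s)}\|_\infty. \tag{16}$$
Let $\Phi(j):=\int_0^1\!\int_0^1\log|j+t-t'|\,dt\,dt'$. From $L(x)=-\log|x|+O(x^2)$ and $\mathcal T1=0$ we get, for fixed $Q$,
$$\mathcal T(L*\chi_D)=-S_Qh+O(h^3),\qquad S_Q:=\sum_{j\in\mathcal N}w_j\sum_{k=0}^{s-1}\Phi(j-kQ). \tag{17}$$

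As $Q\to\infty$, we have $w_{\pm1}/|w_0|=\frac12+O(1/Q)$, and $w_j/|w_0|=O(1/Q)$ for $j\notin\{-1,0,1\}$. All values of $\Phi$ that occur are $O(\log Q)$, and the second differences of $\Phi$ at $-kQ$ tend to zero for $k\ge1$. Hence
$$S_Q/|w_0|\to\Phi(1)-\Phi(0)=2\log2.$$
Fix $Q=Q(s)$ with $S_Q>0$.

Now let $m\le c_0n^{1-1/(2s)}$. Below, $o(1)$ denotes quantities that tend to zero with $c_0$, uniformly in $m$, $n$ and the electrodes. We have $mh=o(1)$ and thus $h=o(1)$, so the above cells are distinct for small $c_0$.

Assume that $\hat\gamma=a+(b-a)\chi_D$ minimizes $(P_n)$, and take $\mathbf u$ from Lemma 5(b). The signs of the weights give
$$\mathcal T|\mathbf u|^2=\mathcal T(|\mathbf u|^2-1)\le0. \tag{18}$$
Write $\mathbf u=\mathbf q-\mathbf g$, where $\mathbf q$ is a vector of potentials for the constant $a$ and $\mathbf g:=(b-a)G_a(\chi_D\mathbf u)$. Let $M:=\|\mathbf u\|_\infty$. Lemmas 2(a) and 4(a) give $\|\mathbf g\|_\infty\le C\sqrt h\,M$ and $\|\mathbf q'\|_\infty\le CmM$. So $\mathbf u$ oscillates by $o(1)M$ on arcs of length $O(h)$. Every point is within $2h$ of a point with $|\mathbf u|\le1$, and therefore $M\le2$ for small $c_0$.

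Choose $x_0\in\Gamma_0$ such that $\mathbf u_0:=\mathbf u(x_0)$ has norm at least $1$. Let $J$ be an arc of length $O(h)$ that contains all $\Gamma_j$ with $j\in\mathcal N$. On $J$ we have $\mathbf u=\mathbf u_0+o(1)$, and $\mathbf g-\mathbf g(x_0)=O(h)$ by Lemma 2(b). Applying Lemma 2(b) to $\chi_D(\mathbf u-\mathbf u_0)$ and Lemma 2(a) to $\chi_D$ gives, more precisely,
$$\mathbf g-\mathbf g(x_0)=(b-a)\beta\,\mathbf u_0\big(L*\chi_D-L*\chi_D(x_0)\big)+o(1)h\qquad\text{on }J.$$
Since $\mathbf q-\mathbf g(x_0)=\mathbf u+(\mathbf g-\mathbf g(x_0))$, it follows that
$$|\mathbf q-\mathbf g(x_0)|^2=|\mathbf u|^2+2(b-a)\beta|\mathbf u_0|^2\,L*\chi_D+\text{const}+o(1)h\qquad\text{on }J.$$

By Lemma 4(a) and the Leibniz rule, the derivative of order $2s$ of the left side is at most $Cm^{2s}$ in modulus. Applying $\mathcal T$ and using (16)–(18), we obtain
$$-C(mh)^{2s}\le-2(b-a)\beta S_Q\,h+o(1)h.$$
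But $(mh)^{2s}\le c_0^{2s}(2\pi)^{2s-1}h=o(1)h$. This is a contradiction for small $c_0$. ∎

## 3. Examples

**Example 1.** The criteria of [4] work by ensuring that, for each cell, some potential has more than half of its squared $L^2(\Gamma)$-norm on that cell [4, Section 2.1]. Define matrices $A_j\succeq0$ by $I^TA_jI=\int_{\Gamma_j}(u^I_\gamma)^2$. Their sum $A$ is positive definite by unique continuation. The condition says that each $A^{-1/2}A_jA^{-1/2}$ has an eigenvalue larger than $\frac12$. The traces of these matrices add up to $m$. So the criteria require $m>n/2$, wherever the electrodes are placed.

**Example 2.** Take two concentric circles with $n$ equal cells, $n$ even, as in the experiments of [4]. Theorems 1–3 give the following orders for the required number of electrodes as $n\to\infty$.

| Corroded set | Uniqueness | Exactness of $(P_n)$ |
|---|---|---|
| half of the interface | $1$ | $\sqrt{\log n}$ |
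| one cell | $1$ | $n^{1/2}$ |
| the two cells $\Gamma_0$ and $\Gamma_{Q(2)}$ | $1$ | $n^{3/4}$ |

A single corroded cell thus needs far more electrodes than $n/2$ adjacent ones. For $m\ge Cs$ and exact data, a failure can also be detected: by Theorem 1, a minimizer equals $\hat\gamma$ exactly when it reproduces the data.

## 4. Conclusion

For an interface with corroded patches, uniqueness and convex reformulation require different numbers of electrodes. Uniqueness depends only on the number of patches. The convex problem must in addition overcome the logarithmic slope of the potential at the edges. This costs order $\sqrt{\log n}$ electrodes for separated patches and order $n^{1-1/(2s)}$ for $s$ arbitrary ones. Both orders are sublinear in $n$, and no choice of positions or sizes of the electrode arcs can improve them.

The proofs use the planar setting, an analytic interface, and the fact that the two values of the coefficient are the a priori bounds. We have not computed the constants or carried out numerical experiments. The noise constant $C_{\mathcal E}$ does depend on the electrodes and may be very large. Sharp constants, the complete electrode model and three-dimensional interfaces remain open.
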